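# Exact minimax asymptotics for kernel-separated alternatives in the large deviation zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is observed in Gaussian white noise of intensity $\epsilon$. Its absence is tested, at a fixed level, against all signals whose kernel smoothing with bandwidth $h\to0$ has squared weighted $L_2$-norm greater than $\rho_\epsilon$. Ermakov proved that the kernel test is asymptotically minimax for $\rho_\epsilon\asymp\epsilon^2h^{-1/2}$, and later treated moderate deviations. We find the minimax type II error probability up to a factor $1+o(1)$ for $\epsilon^2h^{-1/2}\ll\rho_\epsilon=O(\epsilon^2h^{-1})$. This range includes the zone where the error is exponentially small in $1/h$. The result holds for Lipschitz weight functions, and for continuous ones if $\epsilon^{-2}h\rho_\epsilon$ stays below an explicit constant. The minimax error is attained by a reweighted quadratic statistic with a nonquadratic correction. In the part of this range where $\rho_\epsilon\asymp\epsilon^2h^{-1}$, no test that is additive in the eigencoordinates attains it. The error of the exactly calibrated kernel test is equivalent to the minimax error only for $\rho_\epsilon=o(\epsilon^2h^{-2/3})$, and we find the order of the logarithm of their ratio for all larger $\rho_\epsilon$.

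*Mathematics Subject Classification.* 62G10, 62G20, 60F10.

*Keywords and phrases.* Signal detection, kernel-based tests, asymptotic minimaxity, large deviations.

## 1. Introduction

Let the observation be the process

$$dY_\epsilon(t)=S(t)\,dt+\epsilon q(t)\,dw(t),\qquad t\in[0,1],$$

where $w$ is a Wiener process and $S\in L_2(0,1)$ is unknown. The hypothesis is $S=0$. Throughout the paper, $q$ and $r$ are positive continuous functions on $[0,1]$. The kernel $K$ is bounded, even, supported in $[-1,1]$ and has integral one. We put $K_h(t)=h^{-1}K(t/h)$ and assume that $h=h_\epsilon\to0$ as $\epsilon\to0$. The alternatives are

$$\Im_\epsilon=\{S:T(S)>\rho_\epsilon\},\qquad T(S)=\int_0^1\Big(\int_0^1K_h(t-s)S(s)\,ds\Big)^2r(t)\,dt .$$

Fix $\alpha\in(0,1)$. For a test $U$, let $\beta(U)=\sup_{S\in\Im_\epsilon}E_S(1-U)$, and let $\beta^*_\epsilon$ be the infimum of $\beta(U)$ over all tests with $E_0U\le\alpha$. Tests $U_\epsilon$ of level $\alpha$ are called *strongly asymptotically minimax* if $\beta(U_\epsilon)/\beta_\epsilon^*\to1$. The *kernel test* $L_\epsilon$ replaces $S(s)\,ds$ by $dY_\epsilon(s)$ in $T$, and rejects when the result exceeds its exact null quantile of order $1-\alpha$.

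The size of the separation is measured by

$$\gamma_\epsilon=\epsilon^{-2}h\rho_\epsilon .$$

The main theorem of Ermakov [3, Theorem 2.1.1] assumes $\gamma_\epsilon\asymp h^{1/2}$ and $\epsilon^2h^{-1/2}\to0$. It says that the kernel test is asymptotically minimax, with maximal type II error

$$\Phi\big(x_\alpha-\gamma_\epsilon h^{-1/2}/\sigma_0\big)(1+o(1)),\qquad \sigma_0^2=2\int(K*K)^2\int_0^1q^4r^2,\tag{1.1}$$

where $1-\Phi(x_\alpha)=\alpha$. In that zone the error stays away from zero.

The closest later work is Ermakov [5], which extends the minimaxity of kernel tests to moderate deviations. Ermakov [4] has moderate deviation results for tests of chi-squared type, and Ermakov [6] characterizes the alternatives on which quadratic and kernel tests have a given rate of exponential decay. Kim [11] determines, up to constants, how separation radii depend on small error probabilities. For the general theory see Ingster and Suslina [8]. For a simple alternative and i.i.d. observations, the asymptotics of an exponentially small type II error go back to Strassen [12]; see also Hayashi [7].

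We find $\beta^*_\epsilon$ up to a factor $1+o(1)$ in the whole moderate deviation zone $h^{1/2}\ll\gamma_\epsilon\ll1$ and in the large deviation zone $\gamma_\epsilon\asymp1$ (Theorem 2.1). In the second zone $\gamma_\epsilon$ must stay below a constant $\gamma_*$, which is infinite if $rq^2$ is Lipschitz. The conclusion of [3] fails there: the kernel test has the wrong exponent (Theorem 2.2), and no reweighting of its eigenvalues attains $\beta^*_\epsilon$ (Theorem 2.3). To our knowledge, the formula for $\beta^*_\epsilon$, the test attaining it and these negative results are new. The positive statements about the kernel test in the moderate zone overlap with [5], and we do not claim them as new.

The proofs use several known devices. Gaussian priors conditioned on the alternatives come from Ermakov [2, 3]. Exponential tilting followed by a refined normal approximation is the method of Bahadur and Rao [1]. Quadratic tests chosen through Laplace transforms appear in Juditsky and Nemirovski [9]. Lemma 3.1 is a theorem of Kac–Murdock–Szegő type [10]. The main new step is a prior that gives the exact constant. It conditions a Gaussian law on two quadratic forms and then randomizes its scale.

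**Remark 1.1.** We treat only the white noise model with a simple hypothesis and a fixed level. We do not obtain the exact asymptotics of $\beta^*_\epsilon$ when $\gamma_\epsilon\to\infty$ or $\limsup\gamma_\epsilon\ge\gamma_*$. Theorem 2.2 does cover these cases.

The letters $c,C$ denote positive constants, and $\varphi=\Phi'$. We write $x=x_\alpha$, $N=1/h$ and $\rho=\epsilon^{-2}\rho_\epsilon=\gamma_\epsilon N$. Operations on sequences are termwise, and $\langle f\rangle=2\sum_jf_j$.

## 2. Main results

### 2.1. The minimax error probability

Let $\mathcal K$ be the operator on $L_2(0,1)$ with kernel $K_h(t-s)$. The operator $A=q\mathcal Kr\mathcal Kq$ is nonnegative and of trace class. Let $a_1\ge a_2\ge\dots$ be its positive eigenvalues, with orthonormal eigenfunctions $e_j$. Then

$$y_j=\epsilon^{-1}\int e_jq^{-1}\,dY_\epsilon=\theta_j+\xi_j,\qquad \theta_j=\epsilon^{-1}\int e_jq^{-1}S\,dt,$$

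where the $\xi_j$ are independent and standard normal. The alternatives become $\sum a_j\theta_j^2>\rho$, and the kernel statistic is $\epsilon^2\sum a_jy_j^2$. The sequence $y$ is sufficient for signals of the form $S=\epsilon q\sum\theta_je_j$, so we may work with $y$ alone. Put

$$Q_f=\sum_jf_j(y_j^2-1).$$

Let $\hat K(\omega)=\int K(t)e^{i\omega t}dt$ and $a(t,\omega)=r(t)q^2(t)\hat K^2(\omega)$, and let $a_*=\max a(t,\omega)$. Let $\nu$ be the image on $(0,a_*]$ of the measure $dt\,d\omega/(2\pi)$ under the map $a(t,\omega)$. Define

$$m_k=\int a^k\,\nu(da),\qquad \gamma_*=\lim_{\lambda\uparrow1/a_*}\int\frac{\lambda a^2}{(1-\lambda a)^2}\,\nu(da)\in(0,\infty].$$

If $rq^2$ is Lipschitz, then $\gamma_*=\infty$. Indeed, near a maximum point $1-a(t,\omega)/a_*\le C(|t-t_0|+|\omega-\omega_0|^2)$, and the inverse square of the right side is not integrable.

Let $\lambda\in(0,1/a_1)$ be the unique root of

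$$\sum_j\frac{\lambda a_j^2}{(1-\lambda a_j)^2}=\rho.\tag{2.1}$$

Put

$$p_j=\lambda a_j,\qquad b_j=\frac{p_j}{1-p_j},\qquad v_j=b_j(1+b_j),$$

$$B_k=\langle b^k\rangle,\qquad \sigma^2=B_2,\qquad V=B_2+2B_3,\qquad \Gamma=\langle b^2(1+p)\rangle .$$

The asymptotic value of the minimax error will be

$$\Psi_\epsilon=\Phi\Big(x-\frac\sigma2\Big)\exp\Big\{-\frac12\sum_j\Big(\log(1+b_j)-b_j+\frac{b_j^2}2\Big)\Big\}D_\epsilon,\tag{2.2}$$

where

$$D_\epsilon=\frac{\sigma\sqrt V}{\Gamma}\exp\Big\{\frac{(x^2-1)B_3}{3B_2}-\frac{B_4+(x^2-1)B_3^2/B_2}{2V}\Big\}.$$

To define the test, let $\hat V$ be the point of the interval $[\sigma^2,(1+2b_1)\sigma^2]$ nearest to $V+4Q_{bv}$. For $M>0$ put

$$G=\min\{Q_v^2/\hat V,\,M\}-\log(\hat V/V).$$

The test $W_{\epsilon,M}$ rejects when $Q_b-G$ exceeds its null quantile of order $1-\alpha$.

**Theorem 2.1.** *Suppose that*

$$\gamma_\epsilon h^{-1/2}\to\infty,\qquad\limsup_{\epsilon\to0}\gamma_\epsilon<\gamma_*.\tag{2.3}$$

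*Then*

$$\beta^*_\epsilon=\Psi_\epsilon(1+o(1)).$$

*There is a constant $C$ such that $\limsup\beta(W_{\epsilon,M})/\beta^*_\epsilon\le e^{C/M}$ for every $M>0$. Consequently the tests $W_{\epsilon,M_\epsilon}$ are strongly asymptotically minimax for a suitable slowly growing $M_\epsilon$.*

**Remark 2.1.** If $\gamma_\epsilon\asymp h^{1/2}$, the last two factors in (2.2) tend to one and $\sigma/2=\gamma_\epsilon h^{-1/2}/\sigma_0+o(1)$. So (2.2) reduces to (1.1) in the zone of [3].

**Remark 2.2.** The weights $b_j$ make $E_\theta e^{-Q_b/2}$ constant on the boundary of the alternatives. The term $Q_v^2/\hat V$ can be read as one Newton step that adjusts $\lambda$ to the data.

### 2.2. The kernel test

**Theorem 2.2.** *Suppose that $\gamma_\epsilon h^{-1/2}\to\infty$.*

*(i) If $\gamma_\epsilon\to0$, then*

$$\log\frac{\beta(L_\epsilon)}{\beta^*_\epsilon}=(C_*+o(1))\frac{\gamma_\epsilon^3}{h}+o(1),\qquad C_*=\frac{a_*m_2-m_3}{2m_2^3}>0 .$$

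*(ii) If $\liminf\gamma_\epsilon>0$, then $\log(\beta(L_\epsilon)/\beta^*_\epsilon)\asymp\gamma_\epsilon^{1/2}/h$.*

*The kernel test is strongly asymptotically minimax if and only if $\rho_\epsilon=o(\epsilon^2h^{-2/3})$. The relation $\log\beta(L_\epsilon)/\log\beta^*_\epsilon\to1$ holds if and only if $\min(\gamma_\epsilon,1/\gamma_\epsilon)\to0$.*

For example, $C_*=63/80$ if $r=q=1$ and $K$ is uniform on $[-1,1]$.

### 2.3. Additive tests

Call a test *additive* if it rejects when $\sum_jF_j(y_j)$ exceeds a constant. Here the $F_j$ are arbitrary measurable functions, and the series over odd $j$ and over even $j$ are assumed to converge almost surely under the hypothesis. The kernel test and all tests based on a statistic $Q_f$ are additive.

**Theorem 2.3.** *Let $0<\liminf\gamma_\epsilon\le\limsup\gamma_\epsilon<\gamma_*$. Then $\liminf\beta(U_\epsilon)/\beta^*_\epsilon>1$ for every family of additive tests $U_\epsilon$ of level $\alpha$.*

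## 3. Proof of Theorem 2.1

We prove the upper bound first and then the lower bound. The lemmas are proved at the end of the section.

**Lemma 3.1.** *We have $a_1\to a_*$, and $h\sum a_jF(a_j)\to\int aF(a)\,\nu(da)$ for every continuous $F$. The measure $\nu$ charges every open subinterval of $(0,a_*)$.*

The next lemma concerns random vectors of fixed dimension, depending on $\epsilon$, of the form

$$X=\sum_jw_j\big[(\xi_j+\eta_j)^2-1-\eta_j^2\big].$$

The vectors $w_j$ and the numbers $\eta_j$ are nonrandom and satisfy

$$\max_j|w_j|\le CN^{-1/2},\qquad\sum_j|w_j|^2(1+\eta_j^2)\le C.\tag{3.1}$$

A group of coordinates of $X$ is *nondegenerate* if $\sum(\tau\cdot w_j)^2\ge c|\tau|^2$ for all $\tau$ supported on that group.

**Lemma 3.2.** *Assume (3.1), and let the first coordinate $X_1$ be nondegenerate. The following statements hold for small $\epsilon$, uniformly for given constants $c,C$.*

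*(a) The density of a nondegenerate group of one or two coordinates differs by $o(1)$, uniformly, from the centred normal density with the same covariance. The density of $X_1$ is bounded by a constant that does not depend on the $\eta_j$.*

*(b) Let the covariance of $X$ converge to that of a centred normal vector $X^\infty$, and let $\phi$ be the density of $X_1^\infty$. Let $\sigma\to\infty$ and $x_\epsilon\to x'$. Then, for each $J$, $\sigma$ times the law of $(\sigma(X_1-x_\epsilon),X)$, restricted to first coordinate in $[-J,J]$, converges weakly to*

$$\phi(x')\,ds\otimes\mathrm{Law}(X^\infty\mid X^\infty_1=x').$$

*(c) For every interval $I$ and every $R>0$, we have $P(|X|>R)\le Ce^{-cR}$ and $P(X_1\in I,|X|>R)\le C|I|e^{-cR}$.*

*(d) The density of $X_1$ at a point $u$ with $|u|\le c\sqrt N$ is at least $ce^{-Cu^2}$.*

*(e) If all $\eta_j=0$ and $EX_1^2=1$, the quantile of $X_1$ of order $1-\alpha$ equals $x+(x^2-1)EX_1^3/6+O(1/N)$.*

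By Lemma 3.1 and (2.3), there is a $\lambda'<1/a_*$ at which the left side of (2.1) eventually exceeds $\rho$. Hence $\lambda\le\lambda'$, $b_j\asymp p_j$ and $\lambda\asymp\gamma_\epsilon$. It is enough to argue along a sequence on which $\lambda\to\lambda_0\in[0,\lambda']$. Then $\langle b^kp^l\rangle/(\lambda^{k+l}N)$ has a positive limit whenever $k+l\ge1$. In particular,

$$\sigma^2\asymp V\asymp\Gamma\asymp\lambda^2N\to\infty .$$

With $\bar p=1-p$, we shall often use the identities

$$b\bar p=p,\qquad v\bar p=b,\qquad vp=b^2,\qquad b-p=bp,\qquad \lambda\rho=\sum b_j^2 .$$

Let $t$ be the null quantile of $Q_b$ of order $1-\alpha$. By Lemma 3.2(e),

$$t=x\sigma+\tfrac23(x^2-1)B_3/B_2+o(1).\tag{3.2}$$

Put $z=Q_v/\sqrt V$. Let $E'$ denote expectation under the limiting normal null law of the normalized quadratic forms, conditioned on $Q_b/\sigma=x$. Since $Q_v=Q_b+Q_{b^2}$, normal regression gives $E'z^2=\lim\mu$, where

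$$\mu=\frac{x^2(\sigma+B_3/\sigma)^2+B_4-B_3^2/B_2}{V}=x^2+\frac{B_4+(x^2-1)B_3^2/B_2}{V}.$$

Let $g(u)=u-\log(1+u)$ and $\mathcal E=\frac12\sum(b_j^2-g(b_j))$. By (3.2) and the relation $\Phi(-u)\sim\varphi(u)/u$,

$$\Psi_\epsilon=(1+o(1))\frac{\sqrt{2V/\pi}}{\Gamma}\exp\Big\{-\mathcal E+\frac{t-\mu}2\Big\}.\tag{3.3}$$

For a summable sequence $f\ge0$, let $P^f_\theta$ be the law under which the $y_j$ are independent and normal, with means $\theta_j/(1+f_j)$ and variances $1/(1+f_j)$. Then

$$\frac{dP_\theta}{dP_\theta^f}=\exp\frac12\Big\{Q_f+\sum g(f_j)-\sum\frac{f_j\theta_j^2}{1+f_j}\Big\}.\tag{3.4}$$

For $f=b$ this reads

$$\frac{dP_\theta}{dP^b_\theta}=\exp\Big\{-\mathcal E+\frac{Q_b-\Delta}2\Big\},\qquad \Delta=\sum p_j\theta_j^2-\sum b_j^2.\tag{3.5}$$

The alternatives are exactly the $\theta$ with $\Delta>0$.

### Upper bound

Fix $M$, and note that $|G|\le M+C$. We first locate the critical value $t_M$ of $Q_b-G$. Apply Lemma 3.2(b) to $(Q_b,Q_v,Q_{bv})/\sigma$ under the hypothesis. On bounded sets of values of this vector, $\hat V/V\to1$ uniformly. So, for fixed $u$,

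$$\sigma\big[P_0(Q_b-G>t+u)-P_0(Q_b>t)\big]\to-\varphi(x)(u+\mu_M),\qquad \mu_M=E'\min(z^2,M).$$

Therefore $t_M=t-\mu_M+o(1)$.

Take any sequence of alternatives $\theta$, and put $s=Q_b-t_M$. By (3.5),

$$E_\theta(1-W_{\epsilon,M})=e^{-\mathcal E+(t_M-\Delta)/2}I,\qquad I=E^b_\theta\big[e^{s/2}\mathbf 1\{s\le G\}\big].\tag{3.6}$$

Under $P^b_\theta$ we have $y_j=\bar p_j^{1/2}(\xi_j+\bar p_j^{1/2}\theta_j)$. By Lemma 3.2(a), the density of $s$ is at most $C/\sigma$. Hence $I=O(1/\sigma)$, and the region $s<-J$ contributes at most $Ce^{-J/2}/\sigma$ to $I$. If $\Delta\to\infty$, then (3.6) is $o(\Psi_\epsilon)$. Passing to a subsequence, we may thus assume $\Delta=O(1)$.

The vector $(Q_b,Q_v,Q_{bv})/\sigma$, centred under $P_\theta^b$, now satisfies (3.1). Call it $X$. Under $P^b_\theta$, the variable $y_j^2$ has mean $\bar p_j+\bar p_j^2\theta_j^2$ and variance $2\bar p_j^2+4\bar p_j^3\theta_j^2$. It follows that

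$$E_\theta^bQ_v=\Delta,\qquad E_\theta^bQ_b=\sum b_j^2p_j-\sum p_j^2\theta_j^2+\Delta,\tag{3.7}$$

$$V_\theta:=\mathrm{Var}\,Q_v=\sigma^2+4\sum b_jp_j\theta_j^2=E^b_\theta(V+4Q_{bv}),\tag{3.8}$$

$$\Gamma_\theta:=\mathrm{Cov}(Q_b,Q_v)=2\sum b_j^2\bar p_j+4\sum p_j^2\theta_j^2.\tag{3.9}$$

If $|E_\theta^bQ_b|/\sigma\to\infty$, Lemma 3.2(a) gives $I=o(1/\sigma)$, and (3.6) is again $o(\Psi_\epsilon)$. So we may assume that $(t_M-E_\theta^bQ_b)/\sigma$ has a finite limit $x'$, and that the covariance of $X$ converges. Then (3.7) and (3.9) give

$$\Gamma_\theta=\Gamma+O(\sigma)=\Gamma(1+o(1)).\tag{3.10}$$

By (3.8), $\sigma^2\le V_\theta\le(1+2b_1)\sigma^2+O(1)$. Hence $\hat V/V_\theta\to1$ uniformly for bounded $X$.

Let $z_1$ be the standard normal limit of $Q_v/\sqrt{V_\theta}$. Then $X_1^\infty=\kappa z_1+z_2$, where $\kappa=\lim\Gamma_\theta/(\sigma\sqrt{V_\theta})>0$ and $z_2$ is centred normal and independent of $z_1$. For every $x'$,

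$$\phi(x')\,E\big[e^{z_1^2/2}\mid X_1^\infty=x'\big]=\frac1{\kappa\sqrt{2\pi}}.\tag{3.11}$$

Indeed, if $z_2$ has a density $\phi_2$, the left side is $(2\pi)^{-1/2}\int\phi_2(x'-\kappa u)\,du$. If $z_2=0$, the identity is immediate.

Since $\int_{-\infty}^Ge^{s/2}ds=2e^{G/2}$, Lemma 3.2(b), (3.10) and (3.11) yield

$$I\le(1+o(1))\,\frac2\sigma\sqrt{\frac V{V_\theta}}\cdot\frac{\sigma\sqrt{V_\theta}}{\Gamma\sqrt{2\pi}}=(1+o(1))\frac{\sqrt{2V/\pi}}\Gamma .$$

By (3.3) and (3.6), $\beta(W_{\epsilon,M})\le(1+o(1))e^{(\mu-\mu_M)/2}\Psi_\epsilon$. Finally, $\lim\mu-\mu_M\le E'z^4/M\le C/M$, uniformly in $\lambda_0\le\lambda'$. Thus

$$\limsup\beta(W_{\epsilon,M})/\Psi_\epsilon\le e^{C/M}.\tag{3.12}$$

### Lower bound

From now on $s=Q_b-t$. Let $Z$ be the vector of the variables $Q_f/\langle f^2\rangle^{1/2}$, where $f=b^kp^l$ and $1\le k+l\le5$. Its first coordinate is taken to be $Q_b/\sigma$. Put

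$$\Omega=\{|Z|\le R,\ |s|\le J\}.$$

For a measure $\pi$ on $\ell_2$, let $\ell$ be the density of $\int P_\theta^b\,\pi(d\theta)$ with respect to $P_0$.

**Lemma 3.3.** *Fix $\delta\in(0,1)$, $R$ and $J$. For small $\epsilon$ there is a measure $\pi$ of mass at most one, carried by $\{0<\Delta<\lambda^2/N\}$, such that*

$$\ell\ge c\delta e^{-C|Z|^2}\quad\text{if }|Z|\le N^{1/4},\tag{3.13}$$

$$\ell\ge(1-\delta)^3\frac{\sigma\sqrt V}\Gamma e^{(x^2-z^2)/2}\quad\text{on }\Omega.\tag{3.14}$$

*The constants $c,C$ do not depend on $\delta,R,J$.*

Let $U$ have level $\alpha$, and put $\psi=1-U$. By (3.5),

$$\beta(U)\ge(1+o(1))e^{-\mathcal E+t/2}E_0[\psi e^{s/2}\ell].\tag{3.15}$$

Put

$$k=(1-\delta)^3\frac{\sigma\sqrt V}\Gamma e^{(x^2-\mu)/2},\qquad\tilde s=s+\mu-z^2 .$$

Since $E_0(1-\psi)\le\alpha=P_0(s>0)$, we have $E_0[\psi e^{s/2}\ell]\ge kE_0F$, where

$$F=\psi e^{s/2}\ell/k+1-\psi-\mathbf 1\{s>0\}.$$

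Consider first the complement of $\Omega$. Everywhere $F\ge-\mathbf 1\{s>0,\ e^{s/2}\ell<k\}$. On this event, (3.13) shows that either $|Z|>N^{1/4}$ or $0<s<C_\delta(1+|Z|^2)$. Take $J\ge C_\delta(1+R^2)$. Outside $\Omega$ the second possibility then forces $|Z|>R$. Splitting according to the integer part of $|Z|$ and using Lemma 3.2(c), we get

$$\sigma E_0[F;\Omega^c]\ge-C\sigma e^{-cN^{1/4}}-C_\delta'\sum_{i\ge[R]}(1+i)^2e^{-ci}.\tag{3.16}$$

The first term tends to zero. The second is arbitrarily small for large $R$.

On $\Omega$, (3.14) says that $e^{s/2}\ell/k\ge e^{\tilde s/2}$. Hence

$$F\ge\big[\min(e^{\tilde s/2},1)-\mathbf 1\{s>0\}\big]+|e^{\tilde s/2}-1|\,\big|\psi-\mathbf 1\{\tilde s\le0\}\big|.$$

The integral of the first bracket over $s\in\mathbb R$ equals $2+\mu-z^2$, whose $E'$-expectation tends to $2$. Apply Lemma 3.2(b), choosing $R$ so that the limit law does not charge $\{|Z|=R\}$. Take $R$ large and then $J$ large. Together with (3.16), this gives $\sigma E_0F\ge2\varphi(x)-\delta+\mathcal R$ for small $\epsilon$, where

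$$\mathcal R=\sigma E_0\Big[|e^{\tilde s/2}-1|\,\big|\psi-\mathbf 1\{\tilde s\le0\}\big|;\Omega\Big]\ge0 .$$

By (3.3) and (3.15), uniformly in $U$,

$$\frac{\beta(U)}{\Psi_\epsilon}\ge(1+o(1))(1-\delta)^3\Big(1+\frac{\mathcal R-\delta}{2\varphi(x)}\Big).\tag{3.17}$$

Letting $\delta\to0$ gives $\liminf\beta_\epsilon^*/\Psi_\epsilon\ge1$. With (3.12) and a diagonal choice of $M_\epsilon$, this proves Theorem 2.1. ∎

### Proof of Lemma 3.3

For $|u|<1/4$, let $\Pi_u$ be the law of independent $\theta_j\sim N(0,(1+2u)v_j)$. It is carried by $\ell_2$. Given $\theta$, let $y$ have law $P^b_\theta$. Then the $y_j$ are independent $N(0,1+2up_j)$. Let $\Lambda_u$ be the density of their joint law with respect to $P_0$. Given $y$, the $\theta_j$ are independent $N(b_j(u)y_j,\,b_j(u))$, where

$$b_j(u)=\frac{(1+2u)b_j}{1+2up_j}=b_j+2up_j+O(u^2b_j).\tag{3.18}$$

By Bayes' formula, the prior $\Pi_u(\cdot\mid D)$ produces the density

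$$\ell=\Lambda_u\,\Pi_u(D\mid y)/\Pi_u(D).\tag{3.19}$$

Put $H_f=\sum f_j(\theta_j^2-v_j)$. Then $H_p=\Delta$ and $H_{\bar p}=H_1-H_p$.

*Step 1: conditioning on one form.* Let $\pi_0$ be $\Pi_0$ conditioned on $0<H_p<\lambda^2/N$, and let $\ell_0$ be the density it produces. Note that $\Lambda_0=1$. Under $\Pi_0$, the form $H_p$ has mean zero and variance $B_4$. Given $y$, it has mean $Q_{pb^2}=O(\lambda^3\sqrt N|Z|)$ and variance $\langle p^2b^2(1+2by^2)\rangle$.

For $|Z|\le N^{1/4}$, Lemma 3.2 applies to the centred variable $H_p/(\lambda^2\sqrt N)$ under both laws. Parts (a) and (d) give $\ell_0\ge ce^{-C|Z|^2}$.

Suppose that $\lambda_0=0$. On $\Omega$ the ratio of the two variances tends to one, and the normalized posterior mean tends to zero. So $\ell_0\to1$ uniformly on $\Omega$, by Lemma 3.2(a). Also $\sigma\sqrt V/\Gamma\to1$, and $z=(Q_b+Q_{b^2})/\sqrt V\to x$ uniformly on $\Omega$. Hence $\pi=\pi_0$ has the required properties.

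*Step 2: conditioning on two forms.* Suppose that $\lambda_0>0$. Define

$$\zeta(u)=u\langle b(1+2b)\rangle-x\sigma,\qquad D_u=\{0<H_p<\lambda^2/N,\ |H_1-\zeta(u)|<1\}.$$

Let $\ell^{(u)}$ be the density (3.19) with $D=D_u$. All estimates in this step are uniform for $y\in\Omega$ and $|u|\le R'N^{-1/2}$, with $R'$ fixed. Let $\mathsf n(\cdot\,;V)$ denote the centred normal density with variance $V$.

By Lemma 3.1, $\nu$ is not concentrated at one point. So the Gram matrix of the sequences $1$ and $p$, with any of the weights $b^2$, $b^2(1+2b)$, $v^2$, has a positive definite limit after division by $N$. Thus Lemma 3.2(a) applies to the centred pair $(H_1,H_p)/\sqrt N$, under both the prior and the posterior. The conditional variances $V_1,V_2$ below are of order $N$. The set $D_u$ lies within $O(\sqrt N)$ of the means, so the normal approximations have relative error $o(1)$. The changes of variables between $(H_1,H_p)$, $(H_{\bar p},H_p)$ and $(H_1,H_{\bar p})$ preserve area.

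Under $\Pi_u$, we have $EH_f=u\langle fv\rangle$ and $\mathrm{Cov}(H_f,H_{f'})=\langle ff'v^2\rangle+o(N)$. The point $(H_{\bar p},H_p)=(\zeta(u),0)$ differs from the mean by $(2u\sigma^2-x\sigma,\,-u\sigma^2)$. Up to $o(N)$, the entries of the covariance matrix are $B_2,B_3,B_4$. The prior density on $D_u$ is therefore equivalent to

$$\mathsf n(2u\sigma^2-x\sigma;\sigma^2)\,\mathsf n(uV-xB_3/\sigma;V_1),\qquad V_1=B_4-B_3^2/B_2.\tag{3.20}$$

Under the posterior, (3.18) gives, for $f,f'\in\{1,\bar p\}$,

$$EH_f=Q_{fb^2}+u\langle fp(1+2b)\rangle+O(1),\qquad \mathrm{Cov}(H_f,H_{f'})=\langle ff'b^2(1+2b)\rangle+o(N).$$

Note that $\Gamma=\langle bp(1+2b)\rangle$, and put $V_0=\langle p^2(1+2b)\rangle$. Up to $o(N)$, the entries of the covariance matrix of $(H_1,H_{\bar p})$ are $V,\Gamma,V_0$. On $\Omega$ we have $Q_b=x\sigma+O(1)$. Also $Q_{b^2}=Q_v-Q_b$ and $Q_{\bar pb^2}=Q_b-Q_p$. Hence the point $(\zeta(u),\zeta(u))$ differs from the mean by

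$$\big(u\Gamma-Q_v,\ \ u(\Gamma+V_0)+Q_p-2x\sigma\big)+O(1).$$

Put $V_2=V_0-\Gamma^2/V$ and $\Xi=Q_p-2x\sigma+\Gamma Q_v/V$. The posterior density on $D_u$ is equivalent to

$$\begin{aligned}&\mathsf n(u\Gamma-Q_v;V)\,\mathsf n(\Xi+u\Gamma+uV_2;V_2)\\&\qquad=\mathsf n(Q_v;V)\,\mathsf n(\Xi+u\Gamma;V_2)\exp\{-u(Q_p-2x\sigma)-u^2(\Gamma+V_0/2)\}.\end{aligned}\tag{3.21}$$

Taylor's formula also gives

$$\log\Lambda_u=uQ_p-u^2\langle p^2\rangle/2+o(1).\tag{3.22}$$

*Step 3: randomizing the scale.* Take the probability density $\varpi(u)=V\mathsf n(uV-xB_3/\sigma;V_1)$. Its ratio to (3.20) equals

$$\frac{V\sigma}{\varphi(x)}\exp\{2u^2\sigma^2-2ux\sigma\}.$$

Multiply this by (3.21) and by $\Lambda_u$. By (3.22), the terms linear in $u$ in the exponential factors cancel. So do the quadratic terms, because

$$\Gamma+\tfrac12(V_0+\langle p^2\rangle)=\langle b^2(1+p)\rangle+\langle b^2\bar p\rangle=2\sigma^2 .$$

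Therefore

$$\varpi(u)\ell^{(u)}=(1+o(1))\frac{V\sigma}{\varphi(x)}\,\mathsf n(Q_v;V)\,\mathsf n(\Xi+u\Gamma;V_2).$$

The last factor has integral $1/\Gamma$ over $u\in\mathbb R$. Since $\Xi=O(\sqrt N)$ on $\Omega$ and $V_2\asymp\Gamma\asymp N$, we can fix $R'$ so that the interval $|u|\le R'N^{-1/2}$ contributes at least $(1-\delta)/\Gamma$. Put

$$\pi=\delta\pi_0+(1-\delta)\int_{|u|\le R'N^{-1/2}}\Pi_u(\cdot\mid D_u)\,\varpi(u)\,du .$$

The first term gives (3.13). The second gives (3.14), since $V\mathsf n(Q_v;V)/\varphi(x)=\sqrt Ve^{(x^2-z^2)/2}$. ∎

### Proof of Lemma 3.1

Write $\operatorname{tr}A^k$ as a cyclic integral in the variables $s_1,\dots,s_{2k}$, and substitute $s_i=s_1+hu_i$ for $i\ge2$. Dominated convergence gives

$$h\operatorname{tr}A^k\to K^{*2k}(0)\int_0^1(rq^2)^k=m_k,\qquad k\ge1 .$$

By Schur's test and the uniform continuity of $r^{1/2}$, we have $\|r^{1/2}\mathcal Kq-\mathcal Kr^{1/2}q\|\to0$. Since $\|\mathcal K\|\le\max|\hat K|$, it follows that $\limsup a_1\le a_*$. The measures $h\sum a_j\delta_{a_j}$ thus have bounded support and convergent moments, so they converge weakly to $a\,\nu(da)$.

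The function $a(t,\omega)$ is continuous on a connected set, with infimum $0$ and maximum $a_*$. Hence $\nu$ charges every open subinterval of $(0,a_*)$. This also gives $\liminf a_1\ge a_*$. ∎

### Proof of Lemma 3.2

Let $\chi(\tau)=Ee^{i\tau\cdot X}$ and $u_j=\tau\cdot w_j$. Then

$$\log\chi(\tau)=\sum_j\Big[-\tfrac12\log(1-2iu_j)-iu_j-\frac{2\eta_j^2u_j^2}{1-2iu_j}\Big].$$

For fixed $\tau$ this equals $-\frac12\mathrm{Var}(\tau\cdot X)+O(N^{-1/2})$. If $\sum u_j^2\ge c|\tau|^2$, then concavity of the logarithm and the bound $u_j^2\le C|\tau|^2/N$ give, for large $N$,

$$|\chi(\tau)|\le\prod_j(1+4u_j^2)^{-1/4}\le(1+C|\tau|^2/N)^{-cN}\le(1+c'|\tau|^2)^{-4}.\tag{3.23}$$

This bound does not involve the $\eta_j$. Fourier inversion and dominated convergence prove (a).

For (b), fix $\tau$. The complex measure $E[e^{i\tau\cdot X};X_1\in du]$ has density

$$f_\tau(u)=\frac1{2\pi}\int e^{-i\omega u}\chi\big(\tau+(\omega,0,\dots,0)\big)\,d\omega .$$

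Bound (3.23) applies for large $|\omega|$, so $f_\tau$ converges uniformly to its normal counterpart. The Fourier transform of the measure in (b) is $\int_{-J}^Je^{i\omega s}f_\tau(x_\epsilon+s/\sigma)\,ds$. Lévy's continuity theorem completes the argument.

For (c) and (d), tilt the law by $e^{\tau\cdot X}$ with $|\tau|\le c\sqrt N$. Apart from centring, this replaces $w_j$ by $w_j/(1-2u_j)$ and $\eta_j^2$ by $\eta_j^2/(1-2u_j)$. The assumptions of the lemma are preserved. Thus $Ee^{\pm X_i}\le C$, and $E[e^{\pm X_i};X_1\in I]\le C|I|$ by (a). Markov's inequality gives (c).

The cumulant generating function $\Theta$ of $X_1$ is nonnegative and satisfies $c\le\Theta''(\tau)\le C$ for $|\tau|\le c\sqrt N$. For $u$ as in (d), there is therefore a $\tau$ with $\Theta'(\tau)=u$ and $|\tau|\le C|u|$. The density of $X_1$ at $u$ is $e^{\Theta(\tau)-\tau u}$ times the tilted density at its own mean. The latter is bounded below by (a). This proves (d).

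In case (e), for $|\tau|\le N^{1/8}$,

$$Ee^{i\tau X_1}=e^{-\tau^2/2}\Big(1+\tfrac16(i\tau)^3EX_1^3+O\big((\tau^4+\tau^6)/N\big)\Big).$$

By (3.23), the remaining $\tau$ contribute $O(1/N)$ to the inversion formula for the distribution function. Hence, uniformly in $u$,

$$P(X_1\le u)=\Phi(u)-\tfrac16(u^2-1)\varphi(u)EX_1^3+O(1/N).$$

Since $EX_1^3=O(N^{-1/2})$, statement (e) follows. ∎

## 4. Proofs of Theorems 2.2 and 2.3

### Proof of Theorem 2.2

Each $y_j^2$ is stochastically increasing in $|\theta_j|$. By continuity, $\beta(L_\epsilon)$ is therefore the supremum of the type II error over the boundary $\sum a_j\theta_j^2=\rho$. On this boundary, for every $\tau>0$,

$$\sum_j\frac{\tau a_j\theta_j^2}{1+\tau a_j}\ge\frac{\tau\rho}{1+\tau a_1},\tag{4.1}$$

with equality at $\theta^0=(\sqrt{\rho/a_1},0,0,\dots)$.

*Part (i).* Here $\lambda=(1+o(1))\gamma_\epsilon/m_2\to0$ and $\lambda\sqrt N\to\infty$. In particular $\lambda^2\sqrt N=o(\lambda^3N)$. The kernel test accepts when $Q_p\le t_L$, and Lemma 3.2(e) gives

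$$t_L=x\langle p^2\rangle^{1/2}+O(\lambda)=x\sigma+O(\lambda^2\sqrt N).$$

Under $P_\theta^p$, uniformly on the boundary, $Q_p/\sigma$ has variance $1+O(\lambda)$ and mean

$$\frac1\sigma\Big(\sum\frac{p_j\theta_j^2}{(1+p_j)^2}-\sum\frac{p_j^2}{1+p_j}\Big)=O(\lambda^2\sqrt N).$$

Consequently, uniformly on the boundary,

$$E_\theta^p\big[e^{(Q_p-t_L)/2};Q_p\le t_L\big]=\frac{2\varphi(x)}\sigma\exp\{o(1+\lambda^3N)\}.$$

Indeed, if $\lambda^2\sqrt N\to0$, this follows from Lemma 3.2(a). If $\lambda^2\sqrt N$ stays away from zero, then $\lambda^3N\to\infty$, and parts (a) and (d) show that the left side is $\sigma^{-1}\exp\{O(1+\lambda^4N)\}$.

By (3.4) and (4.1),

$$\log\beta(L_\epsilon)=\log\frac{2\varphi(x)}\sigma+\frac12\Big[x\sigma+\sum g(p_j)-\frac{\lambda\rho}{1+p_1}\Big]+o(1+\lambda^3N).$$

By Theorem 2.1, (3.2) and (3.3),

$$\log\beta_\epsilon^*=\log\frac{2\varphi(x)}\sigma+\frac12\Big[x\sigma+\sum g(b_j)-\lambda\rho\Big]+o(1).$$

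Now $g(b_j)-g(p_j)=p_j^3+O(p_j^4)$ and $\lambda\rho=\sum p_j^2+O(\lambda^3N)$. The difference of the two logarithms is therefore

$$\tfrac12\Big(p_1\sum p_j^2-\sum p_j^3\Big)+o(1+\lambda^3N).$$

Lemma 3.1 turns this into the formula in (i), and shows that $C_*>0$.

*Part (ii).* The kernel test accepts when $Q_a\le t_0$, where $t_0=O(\sqrt N)$. Under $P^{\tau a}_{\theta^0}$, the mean of $Q_a$ is

$$m(\tau)=\frac\rho{(1+\tau a_1)^2}-\sum\frac{\tau a_j^2}{1+\tau a_j}.$$

It decreases from $\rho$ to $-\sum a_j$. The variance is at most $\langle a^2\rangle+4a_1\rho/(1+\tau a_1)^2$, and this is at most $C_0N$ whenever $m(\tau)\le t_0$.

Choose $\tau$ with $m(\tau)=t_0-2\sqrt{C_0N}$. Then

$$\frac{\gamma_\epsilon}{(1+\tau a_1)^2}\le C\min(\tau,1)+o(1).$$

This shows first that $\tau\ge c$, and then that $\tau\ge c\sqrt{\gamma_\epsilon}$. By Chebyshev's inequality, the event $t_0-4\sqrt{C_0N}\le Q_a\le t_0$ has $P^{\tau a}_{\theta^0}$-probability at least $3/4$. So (3.4) gives

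$$\log\beta(L_\epsilon)\ge\frac12\Big[\sum g(\tau a_j)-\frac{\tau\rho}{1+\tau a_1}\Big]-C\tau\sqrt N.\tag{4.2}$$

Put $f_j=\tau a_j/(1+\tau(a_1-a_j))$. Then $f_j\le\tau a_j$ and $f_j/(1+f_j)=\tau a_j/(1+\tau a_1)$. The test that rejects when $Q_f>(\langle f^2\rangle/\alpha)^{1/2}$ has level $\alpha$. Applying (3.4) to this test, we obtain

$$\log\beta_\epsilon^*\le\frac12\Big[\sum g(f_j)-\frac{\tau\rho}{1+\tau a_1}\Big]+C\tau\sqrt N.\tag{4.3}$$

The function $g$ is increasing and convex on $[0,\infty)$. By Lemma 3.1, at least $cN$ eigenvalues lie in $[a_*/4,a_*/2]$. For each of them $f_j\ge c$ and $\tau a_j-f_j\ge c\tau$, so $g(\tau a_j)-g(f_j)\ge c\tau$. Subtracting (4.3) from (4.2) gives

$$\log(\beta(L_\epsilon)/\beta_\epsilon^*)\ge c\tau N\ge c\sqrt{\gamma_\epsilon}\,N .$$

For the reverse bound, use (3.4) and (4.1) with $\tau=\sqrt{\gamma_\epsilon}$, together with $g(u)\le u$. Also apply the Neyman–Pearson lemma at $\theta^0$. These give

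$$\log\beta(L_\epsilon)\le-\frac\rho{2a_1}+C\sqrt{\gamma_\epsilon}\,N,\qquad \log\beta_\epsilon^*\ge\log\Phi\big(x-\sqrt{\rho/a_1}\big)\ge-\frac\rho{2a_1}-C\sqrt\rho.\tag{4.4}$$

This proves (ii).

The criterion for strong minimaxity follows from (i) and (ii) along subsequences. For the last assertion, compare (i) and (ii) with the size of $|\log\beta_\epsilon^*|$. By Theorem 2.1, it is of order $\gamma_\epsilon^2N$ when $\gamma_\epsilon\to0$. By (4.4), it is $O(N)$ when $\gamma_\epsilon\asymp1$, and of order $\gamma_\epsilon N$ when $\gamma_\epsilon\to\infty$. ∎

### Proof of Theorem 2.3

Suppose that $\beta(U_\epsilon)/\beta_\epsilon^*\to1$ along a sequence. We may assume that $\lambda\to\lambda_0>0$, and we use the notation of the lower bound in Section 3. In (3.17), $\delta$ can be taken arbitrarily small and $R,J$ arbitrarily large. Together with Lemma 3.2(c), this shows that the set

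$$\mathcal N=\big\{|s+\mu|\le3,\ |\tilde s|\ge\tfrac12,\ \psi\ne\mathbf 1\{\tilde s\le0\}\big\}$$

satisfies $P_0(\mathcal N)=o(1/\sigma)$.

Under the hypothesis, take two copies of the odd coordinates of $y$ and two copies of the even coordinates, all independent. Let $y^{il}$ combine odd copy $i$ with even copy $l$. At $y^{il}$ write

$$s+\mu=s_i+s_l',\qquad z=z_i+z_l',$$

where the unprimed terms come from the odd coordinates and the constant $\mu-t$ is included in $s_i$.

The sums of $b_j^k$ over odd and over even $j$ differ by at most $b_1^k$. So each pair $(s_i/\sigma,z_i)$ and $(s'_l/\sigma,z'_l)$ is nondegenerate, by Lemma 3.1. By Lemma 3.2(a), its density is bounded below on compact sets, and the densities of $s_i$ and $s_l'$ are at most $C/\sigma$.

Let $\mathcal A$ be the event on which

- $|s_i+s'_l-2|\le1$ for all $i,l$;
- $z_1,z_1'$ are within $0.01$ of $1$, and $z_2,z_2'$ are within $0.01$ of $-1$.

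Then $P(\mathcal A)\ge c\sigma^{-3}$. To see this, require $|s_1|\le\sigma$, $|s_2-s_1|\le1/3$ and $|s_l'+s_1-2|\le1/3$ for $l=1,2$.

On $\mathcal A$ we have $\tilde s\le-1/2$ at $y^{11}$ and $y^{22}$, and $\tilde s\ge1/2$ at $y^{12}$ and $y^{21}$. An additive statistic has the same sum over the first pair of points as over the second. So the test cannot accept at both points of the first pair and reject at both points of the second. Hence some $y^{il}$ lies in $\mathcal N$.

Given $y^{il}$, the event $\mathcal A$ confines each of the independent variables $s_{3-i}$ and $s'_{3-l}$ to an interval of length two. Therefore

$$P(\mathcal A)\le4P_0(\mathcal N)(C/\sigma)^2=o(\sigma^{-3}).$$

This contradicts the lower bound on $P(\mathcal A)$. ∎
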